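# Clustering under Local Stability below Factor Three: Certified Algorithms for $k$-Median and $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster is $\alpha$-locally perturbation resilient if it stays optimal whenever the distances are stretched by factors of at most $\alpha$. Balcan and White (2017) showed that local search finds every such cluster of a $k$-median instance when $\alpha>3$, however unstable the remaining data may be. The factor 3 is tight for local search, whereas 2 suffices when the whole instance is stable. We ask whether 3 is the inherent price of assuming stability only locally.

It is not. We give a deterministic polynomial-time algorithm that returns all $\alpha$-locally resilient clusters for every $\alpha>1+\sqrt2$ for $k$-median, and every $\alpha>2.482$ for $k$-means. In squared distances, the latter improves $9+\epsilon$ to $6.17$. On every input, the algorithm constructs an $\alpha$-perturbation and solves it exactly, so it is a certified algorithm with the same factors.

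## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers that minimize the total distance, or squared distance, from the data to the nearest center. Both are NP-hard. Approximation algorithms control the objective value, but say little about any particular cluster. A solution can destroy a small, clearly defined cluster and still be almost optimal.

Beyond worst-case analysis gives guarantees about the clusters themselves. An instance is $\alpha$-perturbation resilient [9] if stretching its distances by factors of at most $\alpha$ never changes the optimal clustering. Such instances can be solved exactly for $\alpha=2$ when centers are data points [2]. Balcan and White [8] observed that the dynamic programs behind such results can fail when even a small part of the data is unstable. They defined *local perturbation resilience* (LPR), a property of one cluster, and proved that local search returns every $(3+\epsilon)$-LPR cluster for $k$-median.

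There is a reason to expect the local problem to be harder. Whether a group of points deserves one center or two depends on what that center is worth elsewhere, and the data elsewhere may be a worst-case instance. This suggests the following question. *Is the factor 3 forced by the unstable part of the data, or is it only a limitation of local search?*

### 1.1 Our results and techniques

We recover all $\alpha$-LPR clusters in polynomial time for $\alpha>1+\sqrt2$ ($k$-median) and $\alpha>2.482$ ($k$-means); see Theorem 4. To our knowledge, these are the first such guarantees below 3 in general metrics. They also hold when centers come from a separate set of candidates. The proof has three parts.

**A greedy solution that is expensive to change.** In Section 3 we charge a price for each center and run a greedy algorithm in phases of increasing radius. We then build a cost function under which adding or removing a center loses a constant fraction of the price. The exceptions are at most three *free* centers per phase, and moves of a center to an almost identical location.

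**Exact optimization near a greedy solution.** There are too many free centers in total for exhaustive search. In Section 4 we use the perturbation to remove all interaction between distant scales. We show that an optimal solution then makes only a constant number of changes *at each scale*, so a dynamic program finds it.

**Opening exactly $k$ centers.** One extra center can split a stable cluster, so the count must be exact. In Section 5 we walk between greedy solutions until two neighboring cost functions have optima on opposite sides of $k$. Splicing these optima at a suitable scale shows that the dynamic program also solves the problem with exactly $k$ centers.

### 1.2 Related work

**Clustering.** Local search approximates $k$-median within $3+\epsilon$ [3]. Recent work obtains $2+\epsilon$ [11, 13] and factors below 2 [10], and a preprint gives the optimal $1+2/e+\epsilon$ [18]. These guarantees concern the total cost and do not imply recovery of LPR clusters.

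**Perturbation resilience.** For fully resilient instances, the factor 3 of [4] was reduced to $1+\sqrt2$ in [7] and to 2 in [2]. The local guarantee in [8] builds on an analysis of local search by Cohen-Addad and Schwiegelshohn [14]. Local results for $k$-center appear in [6, 8]. Makarychev and Makarychev [16] developed certified algorithms, again with factor $3+\epsilon$ for $k$-median.

**Techniques we build on.** Our greedy rule is a discounted form of the rule of Jain, Mahdian and Saberi [15]. A related rule gives approximation ratio $(1+\sqrt2)^2+\epsilon$ for $k$-means [12]. Walking between solutions to control their size is due to Ahmadian et al. [1]. Our phases, free centers with offsets, and walk adapt those of Cohen-Addad et al. [13]. We also use a variant of the Mettu–Plaxton radii [17] and an averaging argument in the style of Baker [5]. The new ingredients are the per-center margin under a perturbation and its use for exact optimization across scales.

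## 2 Preliminaries

An instance consists of a set $S$ of $n$ points, a set $F$ of candidate centers, a rational metric $d$ on $S\cup F$, and an integer $1\le k\le|F|$. The setting of [8] is $F=S$. The cost of $Y\subseteq F$ is $\sum_{v\in S}d(v,Y)^p$, where $p=1$ for $k$-median and $p=2$ for $k$-means. Let $\Delta$ and $d_{\min}$ be the largest and smallest positive distances, and let $B(z,r)$ denote a closed ball.

An *$\alpha$-perturbation* is any function $d'$ on $S\times F$ with $d\le d'\le\alpha d$. As in the definition of [8], these inequalities are the only requirement; neither symmetry nor the triangle inequality is imposed. An optimal clustering under $d'$ is a Voronoi partition, under $d'$, of an optimal set of $k$ centers.

**Definition 1** ([8]). A cluster is *$\alpha$-LPR* if it belongs to every optimal clustering under every $\alpha$-perturbation.

**Definition 2** ([16]). An algorithm is *$\alpha$-certified* if it always returns an $\alpha$-perturbation together with an optimal clustering under that perturbation.

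**Fact 3.** *The output of an $\alpha$-certified algorithm contains every $\alpha$-LPR cluster and is an $\alpha^p$-approximation.*

*Proof.* The first claim is Definition 1. The output costs no more under $d$ than under $d'$, and the optimum under $d'$ is at most $\alpha^p$ times the optimum under $d$. ∎

**Theorem 4.** *Fix $\alpha>1+\sqrt2$ for $k$-median, or $\alpha>2.482$ for $k$-means. There is a deterministic polynomial-time $\alpha$-certified algorithm. In particular, its output contains every $\alpha$-LPR cluster.*

**Parameters.** Choose a rational $\beta$ with $1+\sqrt2<\beta<\min(\alpha,2.9)$ and

$$\Gamma:=\max_{0\le\theta\le1}\Big[\theta+\big(1-(1-\beta^{-p})\theta^p\big)^{1/p}\Big]<\beta-1. \tag{1}$$

For $p=1$ we have $\Gamma=1+1/\beta$, so (1) holds whenever $\beta>1+\sqrt2$. For $p=2$, Cauchy–Schwarz gives $\Gamma^2\le2+1/(\beta^2-1)$, so $\beta=2.482$ works.

Let $\epsilon>0$ be rational and sufficiently small in terms of $\alpha$ and $\beta$. Put

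$$\eta=\epsilon^6,\qquad \xi=\eta/20,\qquad \gamma=(1+\xi)\beta+\epsilon,\qquad \kappa=1/(1-3\epsilon).$$

In particular, $\gamma<3$ and $\kappa\gamma+4\epsilon\le\alpha$. A large integer constant $K$ is chosen last. Constants hidden in $O(\cdot)$ may depend on $\epsilon$, but not on $K$.

A *price* is a number $\lambda=\Lambda^p$ with $\Lambda\in[\epsilon d_{\min},3n\Delta]$. The phase radii are $t_s=(1+\xi)^s\epsilon d_{\min}/n$ for $0\le s\le H$, where $H$ is the first index with $t_H>\Delta+3Kn\Delta$. Thus $H$ is polynomial in the input size. Set

$$\tau=\xi\lambda/H,\qquad \lambda_s=\lambda+s\tau,\qquad \mu=(1+\eta/2)\lambda.$$

**Scales.** For $y\in F$, let $r(y)$ be the least $r$ with $r\lfloor|S\cap B(y,r)|^{1/p}\rfloor\ge\Lambda$. The floor serves only to keep all numbers rational. For $z\in S\cup F$, define

$$\pi(z)=\min_{y\in F}\big(d(z,y)+Kr(y)\big).$$

The function $\pi$ is 1-Lipschitz and lies between $t_0$ and $t_H$, with $\pi<t_H$. The *level* of $z$ is $\lfloor\log_{1/\epsilon}\pi(z)\rfloor$. For a set $I$ of levels, $Y[I]$ is the part of $Y$ in those levels, and $I^{+j}$ is the set of levels within distance $j$ of $I$.

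A *bid function* is a nonnegative 1-Lipschitz function $b$ on $S\cup F$. The *value* of a candidate $y$ is

$$\operatorname{val}(b,y)=\sum_{v\in S}\big(b(v)^p-\beta^pd(v,y)^p\big)^+.$$

**Lemma 5.** *If $\operatorname{val}(b,y)\le2\lambda$ for all $y\in F$, then $b\le\pi$.*

*Proof.* If $b(y)>Kr(y)$, the points of $B(y,r(y))$ give $y$ value at least $((K-1)^p-\beta^p)\lambda>2\lambda$. Hence $b(z)\le d(z,y)+Kr(y)$ for all $z$ and $y$. ∎

## 3 A greedy solution that is expensive to change

This section defines greedy runs and attaches a cost function to each run. The main result is Lemma 10, which leaves a margin on both sides of $\mu$.

**Greedy runs.** Phase $s$ of a run specifies two kinds of centers:

- an ordered list $X_s\subseteq F$ of *regular* centers, each with a *core* $Q_x\subseteq S$;
- at most three *free* centers $f\in F$, with offsets $o_f\in[0,t_H]$.

A candidate may play both roles. Starting from $u_0\equiv t_H$, put

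$$u_s(z)=\min\Big\{u_{s-1}(z),\ d(z,X_s),\ \min_f\,(d(z,f)+o_f)\Big\},\qquad b_s=\min(t_s,u_s).$$

For $x\in X_s$, let $b_x$ be the minimum of $t_s$, $u_{s-1}$, and the distance to the predecessors of $x$ in $X_s$. All of these are bid functions.

**Definition 6.** Phase $s$ is *legal* if the following hold.

1. For each $x\in X_s$, the numbers $m_v=b_x(v)^p-\beta^pd(v,x)^p$, for $v\in Q_x$, are positive and sum to more than $\lambda_{s-1}$.
2. Each free center $f$ has $\operatorname{val}(\min(t_s,u_{s-1}),f)>\lambda_{s-1}$.
3. Every $y\in F$ has $\operatorname{val}(b_s,y)\le\lambda_s$.

A *run* is a price together with $H$ legal phases. Condition 3 also holds for $s=0$, because $nt_0^p\le\lambda$. Algorithm 1 extends any legal prefix.

> **Algorithm 1: The standard phase $s$.** Start with $X_s$ empty and no free centers. While some candidate has value above $\lambda_{s-1}+\tau/2$ under the current $b_s$, append the first such candidate to $X_s$. Give it the core $\{v:m_v\ge\tau/(4n)\}$.

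An appended center has value zero afterwards, so the loop terminates. Every inequality in Definition 6 then holds with a margin of at least $\tau/(4n)$.

**Lemma 7.** *Every center $x$ of phase $s$ satisfies $t_s/2\le b_{s-1}(x)\le\pi(x)\le2Kt_s$. If $x$ is regular, then $b_x(x)>(1-1/\beta)t_{s-1}\ge t_s/2$. In particular, every earlier regular center is at distance more than $(1-1/\beta)t_{s-1}$ from $x$.*

*Proof.* Let $b=b_x$ if $x$ is regular, and $b=\min(t_s,u_{s-1})$ otherwise. Since $\operatorname{val}(b,x)>\operatorname{val}(b_{s-1},x)$, some point $v$ has $b(v)>\beta d(v,x)$ and $b(v)>b_{s-1}(v)$. As $b\le u_{s-1}$, the latter forces $b(v)>t_{s-1}$. Thus
$$b(x)\ge b(v)-d(v,x)>(1-1/\beta)t_{s-1}.$$
With Lemma 5, this gives all the lower bounds. Finally, $t_s^p|S\cap B(x,t_s)|\ge\operatorname{val}(b,x)>\lambda$, so $r(x)\le2t_s$. ∎

It follows that each level contains at most $\phi=O(\log K)$ free centers.

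For a regular center $x$ of phase $s$, write $t=t(x)=t_s$ and define

$$N(x)=F\cap B(x,\epsilon^2t),\qquad V(x)=S\cap B(x,\epsilon t),\qquad M(x)=F\cap B(x,2\epsilon t).$$

By Lemma 7, the sets $M(x)$ are disjoint and each lies in at most two adjacent levels. A candidate outside every $N(x)$ is *ordinary*.

On $V(x)$, both $b_x$ and $b_{s-1}$ are at least $(1/2-\epsilon)t$. Each point of $V(x)$ therefore contributes at least $t^p/5$ to the value of $x$ under either function. So we may, and from now on do, enlarge $Q_x$ to include $V(x)$. We also get $|V(x)|t^p\le10\lambda$, and hence

$$\sum_{v\in V(x)}d(v,y)^p\le\lambda/2\qquad\text{for all }y\in N(x). \tag{2}$$

Let the *representative* $\hat x$ be the first candidate in $N(x)$ minimizing this sum. Let $\hat X$ be the set of representatives, and let $Z$ consist of $\hat X$ and all free centers. Give each $v\in Q_x$ the *budget*

$$a_v=d(v,x)^p+(1+\eta)m_v.$$

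The next lemma is where (1) is used.

**Lemma 8.** *Let $x\in X_s$, $v\in Q_x$ and $z\in F$. If $a_v>(\beta(1-\epsilon)d(v,z))^p$, then $d(x,z)\le(1-1/\beta)t_{s-1}$. Moreover, the cores are pairwise disjoint.*

*Proof.* Put $\rho=t_s/\beta$ and $d(v,x)=\theta\rho$, so that $\theta<1$. We have
$$a_v\le(1+\eta)(\beta\rho)^p\big(1-(1-\beta^{-p})\theta^p\big).$$
By the triangle inequality and (1),
$$d(x,z)\le\frac{1+\eta}{1-\epsilon}\,\Gamma\rho\le\frac{(\beta-1)\rho}{1+\xi}=(1-1/\beta)t_{s-1}.$$
If $v$ were also in the core of a later center $x'$, then $\beta d(v,x')<b_{x'}(v)\le d(v,x)$. The first claim would apply to $z=x'$, contradicting Lemma 7. ∎

**The cost function of a run.** We modify the distances in three steps. First, we make the candidates of $N(x)$ indistinguishable from afar:

$$\bar d(v,y)=\begin{cases}d(v,x)-\epsilon^2t(x)&\text{if }y\in N(x)\text{ and }v\notin V(x),\\ d(v,y)&\text{otherwise.}\end{cases}$$

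Then $(1-2\epsilon)d\le\bar d\le d$. Second, we truncate at $h_v=(1-3\epsilon)\pi(v)$, setting $\delta(v,y)=\min(\bar d(v,y),h_v)$.

Third, we favor the greedy solution. For a point in no core, put $A_v=\min(b_H(v),h_v)$ and $a_v=A_v^p$. Writing $\delta$ for $\delta(v,y)$, define

$$\ell(v,y)=\begin{cases}\delta&\text{if }v\in Q_x\text{ and }y\in N(x),\\ \gamma\delta&\text{if }v\in Q_x\text{ and }y\notin N(x),\\ \min\{\gamma\delta,\max(\delta,A_v)\}&\text{if }v\text{ is in no core.}\end{cases}$$

Always $\delta\le\ell\le\gamma\delta$. Let $\ell(v,Y)=\min_{y\in Y}\ell(v,y)$. Set $\ell(v,\emptyset)=\gamma h_v$ for core points and $\ell(v,\emptyset)=h_v$ for all other points. The objective of the run is

$$L(Y)=\sum_{v\in S}\ell(v,Y)^p+\mu|Y|.$$

**Lemma 9.** *(a) If $v\in Q_x$ and $y\in N(x)$, then $\ell(v,y)=\bar d(v,y)<h_v$ and $\ell(v,y)^p<a_v$. The levels of $v$ and $y$ differ by at most one.*

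*(b) For all $v$ and $y$, we have $a_v\le\ell(v,\emptyset)^p$ and $\ell(v,y)\le\ell(v,\emptyset)$. The latter is an equality if $\delta(v,y)=h_v$, which holds whenever the levels of $v$ and $y$ differ by at least two.*

*Proof.* If the levels differ by at least two, then $d(v,y)\ge|\pi(v)-\pi(y)|\ge(1-\epsilon)\pi(v)$. Hence $\bar d(v,y)\ge h_v$.

For $v\in Q_x$ with $x\in X_s$, Lemma 5 gives $b_x(v)\le(1+\xi)b_{s-1}(v)\le(1+\xi)\pi(v)$. Therefore $d(v,x)<b_x(v)/\beta<h_v$ and $a_v\le(1+\eta)b_x(v)^p\le(\gamma h_v)^p$.

Now let $y\in N(x)$. If $v\notin V(x)$, then $\bar d(v,y)\le d(v,x)$. If $v\in V(x)$, then $\bar d(v,y)\le2\epsilon t_s$, while $h_v\ge t_s/4$ and $a_v\ge t_s^p/5$. This proves (a). The rest of (b) follows from the definitions. ∎

Call $e(v,y)=(a_v-\ell(v,y)^p)^+$ the *offer* of $v$ to $y$.

**Lemma 10.** *Every run has the following properties.*

1. *If $y\in N(x)$ and $v\notin Q_x$, then $e(v,y)=0$.*
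2. *For every regular $x$, $\sum_{v\in Q_x}e(v,\hat x)\ge(1+\eta)\lambda$.*
3. *For every ordinary $y$, $\sum_{v\in S}e(v,y)\le(1+\eta/4)\lambda$.*
4. *If $v$ is in no core, then $\ell(v,Z)^p\le a_v$.*

*Proof sketch.* The main point is the third property. If a core of phase $s$ makes an offer to $y$, Lemma 8 places $y$ close to that core's center. Every point making an offer to $y$ then stopped raising its bid at about phase $s$. Legality of phase $s-1$ bounds the total. Appendix A gives the full proof. ∎

## 4 Exact optimization near a greedy solution

This section shows how to minimize the objective of a run exactly. Define the *excess* of $Y$ as $(L(Y)-\min_{Y'\subseteq F}L(Y'))/\lambda$.

**Theorem 11.** *Fix a run and a constant $E\ge0$ with $K\ge2E+12$.*

*(a) In polynomial time we can find a minimizer of $L$ that differs from $\hat X$ in $O(\log K)$ candidates per level.*

*(b) In polynomial time we can decide whether some set of size $k$ has excess at most $E$. If one does, we can find an $\alpha$-perturbation and an optimal set of $k$ centers under it.*

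**Proof idea.** By Lemma 10, each change to $Z$ is costly, and only the free centers can compensate. Suppose a few levels contain many changes. Undoing them saves more than it costs to repair the boundary, so the solution was far from optimal.

For a set $I$ of levels with complement $I^c$, define

$$\operatorname{splice}(Y,Y';I)=Y[I^{+1}]\cup Y'[(I^c)^{+1}],\qquad \partial I=I^{+1}\cap(I^c)^{+1}.$$

**Fact 12.** *Let $L,L'$ be objectives of runs with the same price, giving the same cost function to every point outside the levels $I$. For $U=\operatorname{splice}(Y,Y';I)$ and $U'=\operatorname{splice}(Y',Y;I)$,*
$$L(U)+L'(U')\le L(Y)+L'(Y')+\mu\,|(Y\triangle Y')[\partial I]|.$$

*Proof.* By Lemma 9(b), a point in $I$ pays no more in $U$ than in $Y$, and no more in $U'$ than in $Y'$. Outside $I$, the roles of $Y$ and $Y'$ are exchanged. Finally, $|U|+|U'|=|Y|+|Y'|+|(Y\triangle Y')[\partial I]|$. ∎

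**Lemma 13.** *Suppose $U$ agrees with $Z$ outside a finite interval $J$ of levels. Let $U_0$ be the set of ordinary candidates in $U[J^{+2}]$. Let $G$ be the set of regular centers with a core point in $J^{+1}$, and put $k_x=|U\cap N(x)|$. Then*
$$L(U)-L(Z)\ge\frac{\eta\lambda}{4}D-\mu\phi(|J|+4),\qquad\text{where }D=|U_0|+\sum_{x\in G}|k_x-1|.$$

*Proof.* Only points in $J^{+1}$ can pay different amounts in $U$ and $Z$. By Lemmas 9 and 10, such a point $v\in Q_x$ satisfies
$$\ell(v,U)^p-\ell(v,Z)^p\ge\Big(e(v,\hat x)-\max_{y\in U\cap N(x)}e(v,y)\Big)-\sum_{y\in U_0}e(v,y),$$
where an empty maximum is zero. For a point in no core, the same holds without the parenthesized term. Let $g_x$ be the sum of that term over $Q_x[J^{+1}]$.

By Lemma 9(a), $N(x)$ lies in $J^{+2}$ for each $x\in G$. Also, if $U$ and $Z$ differ on $N(x)$, then all of $Q_x$ lies in $J^{+1}$. Thus
$$|U|-|Z|\ge|U_0|+\sum_{x\in G}(k_x-1)-\phi(|J|+4).$$
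Using Lemma 10(3), we obtain
$$L(U)-L(Z)\ge\frac{\eta\lambda}{4}|U_0|+\sum_{x\in G}\big[g_x+\mu(k_x-1)\big]-\mu\phi(|J|+4).$$
It remains to bound each bracket.

- If $k_x=0$, the whole core is counted. By Lemma 10(2), the bracket is at least $\eta\lambda/2$.
- If $k_x=1$ and the center is $\hat x$, the bracket is zero. If it is another center, the whole core is counted. Points outside $V(x)$ contribute zero, and the choice of $\hat x$ gives $g_x\ge0$.
- If $k_x\ge2$, only points of $V(x)$ contribute, and (2) gives $g_x\ge-\lambda/2$. The bracket is at least $(k_x-1)\lambda/2$. ∎

Call $Y$ *tidy* if there is no regular $x$ for which $Y\cap M(x)$ is a single element of $N(x)\setminus\{\hat x\}$.

**Lemma 14.** *Every set can be made tidy without changing its size or increasing $L$. A tidy set of excess at most $E$ differs from $\hat X$ in $O(E+\log K)$ candidates per level.*

*Proof.* Suppose $Y\cap M(x)=\{y\}\subseteq N(x)$, and let $t=t(x)$. Points outside $V(x)$ are indifferent between $y$ and $\hat x$. A point $v\in V(x)$ has $\ell(v,y)=d(v,y)\le(\epsilon+\epsilon^2)t$. For every other $y'\in Y$, it has $\ell(v,y')\ge\gamma(1-2\epsilon)\epsilon t$, which is larger. So $y$ serves all of $V(x)$, and replacing $y$ by $\hat x$ does not increase $L$. These replacements are independent because the sets $M(x)$ are disjoint.

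Now let $Y$ be tidy with excess at most $E$, and write $c(I)=|(Y\triangle\hat X)[I]|$. Take an interval $I=[i,j]$ and put $U=\operatorname{splice}(Y,Z;I)$. This set agrees with $Z$ outside $J=I^{+1}$, and with $Y$ on $[i+1,j-1]$. Fact 12 gives
$$L(U)-L(Z)\le E\lambda+\mu\big(c(\partial I)+4\phi\big).$$

We claim that $c([i+2,j-2])\le3D$, with $D$ as in Lemma 13. An ordinary change in these levels belongs to $U_0$. For a change in $N(x)$, we have $x\in G$, and $U$ agrees with $Y$ on $M(x)$. If $k_x\ne1$, then $N(x)$ contains at most $k_x+1\le3|k_x-1|$ changes. If $k_x=1$, it contains two changes, and tidiness provides an element of $U_0\cap M(x)$ to charge them to. This proves the claim.

Lemma 13 and $\mu\le2\lambda$ now give

$$\frac{\eta}{12}\,c([i+2,j-2])\le E+2c(\partial I)+2\phi(|I|+10). \tag{3}$$

Let $w=2+\lceil192/\eta\rceil$. Let $R$ be the largest value of $c$ on $w$ consecutive levels, attained on $[i_0,j_0]$. Consider $I=[i_0-q,j_0+q]$ for $q=2,\dots,w-1$. The boundaries of these intervals lie in the two adjacent blocks of $w$ levels and cover each level at most twice. So some $q$ has $c(\partial I)\le4R/(w-2)\le\eta R/48$. For this $q$, (3) yields $\eta R/24\le E+2\phi(3w+10)$. ∎

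The truncation at $h_v$ lets a point pay less than its distance to any center. The next lemma shows that near-optimal solutions never exploit this. Define
$$d'=\max(d,\kappa\ell).$$
This is an $\alpha$-perturbation, since $\ell\le\gamma d$.

**Lemma 15.** *If $Y$ has excess at most $E$ and $K\ge2E+12$, then $d'(v,Y)=\kappa\ell(v,Y)$ for every $v\in S$.*

*Proof.* We first show that $d(y,Y)\le Kr(y)$ for all $y\in F$. Otherwise, take a violating $y$ with $r=r(y)$ smallest, and let $v\in S\cap B(y,r)$. Then $d(v,Y)>(K-1)r$. Write $\pi(v)=d(v,y')+Kr(y')$. If $r(y')<r$, minimality gives $\pi(v)\ge d(v,Y)$. If not, $\pi(v)\ge Kr$.

In both cases $\ell(v,Y)\ge(K-1)r/2$, whereas $\ell(v,y)\le3r$. Adding $y$ therefore saves at least $((K-1)/2-3)\lambda>E\lambda+\mu$ in connection cost. This contradicts the bound on the excess.

It follows that $d(v,Y)\le\pi(v)$ for every $v$. Let $y\in Y$ attain $\ell(v,Y)$. If $\delta(v,y)<h_v$, then $\kappa\ell(v,y)\ge\kappa\bar d(v,y)\ge d(v,y)$, and we are done. Otherwise $\ell(v,Y)=\ell(v,\emptyset)$, so every center of $Y$ attains it. The nearest center under $d$ then has distance at most $\pi(v)\le\kappa\ell(v,Y)$, as required. ∎

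*Proof of Theorem 11.* A point's cost depends on the centers in only three consecutive levels. So for any constant $R$ and each size, dynamic programming minimizes $L$ over the sets that differ from $\hat X$ in at most $R$ candidates per level. The state records the changes in the last two levels and the number of centers so far.

Lemma 14 with excess zero proves (a). For (b), take the bound $R$ that Lemma 14 gives for excess $E$. If any set of size $k$ has excess at most $E$, some tidy minimizer among sets of size $k$ lies in the search space. The program then finds a minimizer $Y$ among all sets of size $k$, and (a) lets us test its excess. By Lemma 15, every $Y'$ of size $k$ satisfies
$$\sum_vd'(v,Y)^p=\kappa^p\sum_v\ell(v,Y)^p\le\kappa^p\sum_v\ell(v,Y')^p\le\sum_vd'(v,Y')^p.\qquad∎$$

## 5 Opening exactly $k$ centers

To finish, we find a run in which some set of size $k$ has excess $O(\log K)$.

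A *slide* moves one offset continuously between $0$ and $t_H$. A *relabeling* of phase $s$ inserts or deletes at most one regular center with its core, and may change the free centers. It must leave $u_s$ and all other cores unchanged.

**Lemma 16.** *Fix a legal prefix of $s-1$ phases. Any two legal choices of phase $s$ without free centers are joined by polynomially many slides and relabelings, through legal phases only. The sequence can be computed in polynomial time.*

*Proof sketch.* We lengthen the common prefix of the two lists one center at a time. One free center holds the incoming center, a second holds a departing center, and a third introduces its replacements. Appendix B gives the full proof. ∎

Two prefixes of equal length are *neighbors* if they are identical except for one of the following:

- their parameters $\Lambda$ differ by at most $\zeta$;
- one offset differs by at most $\zeta$;
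- one phase differs by a relabeling.

With centers and cores fixed, the functions $u_s$, $\pi$ and $\ell$ are bounded by $3t_H$ and are $O(K)$-Lipschitz in $\Lambda$ and in each offset. We can therefore choose $\zeta>0$, with polynomially many bits, to have two properties. First, the standard next phase for a prefix is also legal after any neighbor, by the margins in Algorithm 1. Second, for complete neighboring runs of the first two kinds, the objectives differ by at most $\lambda$ on every set, and levels differ by at most one.

For a prefix $\omega$, complete it by standard phases and compute the minimizer of Theorem 11(a). Let $\nu(\omega)$ be its size.

**Lemma 17.** *In polynomial time, we can either produce an output satisfying Definition 2, or find complete neighboring runs $\omega,\omega'$ with $\nu(\omega)\le k<\nu(\omega')$.*

*Proof.* Start with prefixes that have no phases. At $\Lambda=3n\Delta$, any single center has connection cost below $\mu$, so $\nu\le1$.

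At $\Lambda=\epsilon d_{\min}$, suppose the minimizer $Y$ has size at most $k$. Adding a candidate saves at most $\mu$, so $\ell(v,Y)^p\le(\gamma d(v,F))^p+\mu$ for every $v$. Lemma 15 gives
$$d(v,Y)\le\kappa\gamma\, d(v,F)+4\epsilon d_{\min}.$$
Every distance is zero or at least $d_{\min}$, so $d(v,Y)\le\alpha d(v,F)$. Hence $(v,y)\mapsto\max(d(v,y),d(v,Y))$ is an $\alpha$-perturbation. Any superset of $Y$ of size $k$ is optimal under it, and we are done.

Otherwise, bisection on $\Lambda$ gives neighbors with no phases and $\nu(\omega)\le k<\nu(\omega')$. We extend such a pair one phase at a time. Let $P,P'$ be their standard next phases, and recall that $P'$ is legal after $\omega$.

If $\nu(\omega P')\le k$, continue with $\omega P'$ and $\omega'P'$. Otherwise, walk from $\omega P$ to $\omega P'$ by Lemma 16. Some step begins with $\nu\le k$ and ends with $\nu>k$. If it is a relabeling, take its endpoints. If it is a slide, bisect it down to length $\zeta$, keeping these two inequalities at the endpoints. After $H$ extensions the runs are complete. ∎

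*Proof of Theorem 4.* Take the runs of Lemma 17, their objectives $L,L'$, and their computed minimizers $Y^-,Y^+$. Thus $|Y^-|\le k<|Y^+|$. Measure levels in the first run. The two sets of representatives differ in at most one element, so $Y^-$ and $Y^+$ differ in $O(\log K)$ candidates per level.

Suppose the runs differ by a relabeling. Then they have the same price and the same $b_H$. A point's cost function changes only if it is within one level of $N(x)$, where $x$ is the inserted or deleted center. So $L$ and $L'$ give identical cost functions to all points outside an interval $W$ of four levels.

If instead they differ in price or offset, $Y^+$ has excess at most 2 for $L$. In that case replace $L'$ by $L$, and take any four consecutive levels as $W$.

For $j\notin W$, define
$$U_j=\operatorname{splice}(Y^-,Y^+;(-\infty,j])=\operatorname{splice}(Y^+,Y^-;(j,\infty)).$$
If $j$ is above $W$, Fact 12 applied to the first expression shows that $U_j$ has excess $O(\log K)$ for $L$. If $j$ is below $W$, the second expression gives the same bound for $L'$.

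As $j$ increases, $U_j$ goes from $Y^+$ to $Y^-$. Its size changes by $O(\log K)$ at each step, including the step across $W$. So some $U_j$ has size between $k-O(\log K)$ and $k$. Padding it to size $k$ adds $O(\log K)$ to its excess.

One of the two runs therefore has a set of size $k$ with excess at most $E=O(\log K)$. The hidden constant does not depend on $K$, so we can fix $K$ with $K\ge2E+12$. Applying Theorem 11(b) to both runs completes the algorithm. ∎

## 6 Conclusion

Recovering locally stable clusters does not require stability 3. Any factor above $1+\sqrt2$ suffices for $k$-median, and any factor above $2.482$ suffices for $k$-means, with no assumption on the other clusters.

We do not reach the factor 2 known for fully stable instances. Our constants come from inequality (1), which prevents a later greedy center from taking over the core of an earlier one. The running time is polynomial for each fixed $\alpha$, but its exponent is large. It would be interesting to reach 2, and to find a practical algorithm below 3.

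## A Proofs from Section 3

*Proof of Lemma 10.*

**Property 1.** Since $v\notin V(x)$, we have $\bar d(v,y)\ge(1-\epsilon)d(v,x)$.

If $v$ is in no core, then $A_v\le d(v,x)$ and $A_v\le h_v$. So $A_v\le\gamma\delta(v,y)$, and $\ell(v,y)\ge A_v$.

If $v\in Q_{x'}$ for some $x'\ne x$, apply Lemma 7 to the later of the two centers. It rules out the conclusion of Lemma 8 for the center $x'$ and $z=x$. Hence $a_v\le(\beta\bar d(v,y))^p$. Together with $a_v\le(\gamma h_v)^p$, this gives $a_v\le\ell(v,y)^p$.

**Property 2.** On $Q_x\setminus V(x)$, we have $\ell(v,\hat x)^p\le d(v,x)^p$. On $V(x)$, the same holds after summing, by the choice of $\hat x$. The total offer is thus at least $(1+\eta)\sum_{v\in Q_x}m_v\ge(1+\eta)\lambda$.

**Property 3.** Let $T$ be the set of points with a positive offer to $y$. By Lemma 9(b), each $v\in T$ has $\ell(v,y)=\gamma d(v,y)$. Put $z_v=b_x(v)$ if $v\in Q_x$, and $z_v=b_H(v)$ if $v$ is in no core. We claim that

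$$e(v,y)\le z_v^p-((1+\xi)\beta)^pd(v,y)^p\qquad\text{for }v\in T. \tag{4}$$

For a point in no core, this follows from $a_v\le z_v^p$. For $v\in Q_x$, write $t=t(x)$. Then
$$a_v-z_v^p=\eta m_v-(\beta^p-1)d(v,x)^p\le\eta t^p-d(v,x)^p.$$
Since $y\notin N(x)$, one of $d(v,x)$ and $d(v,y)$ is at least $\epsilon^2t/2$. Hence $\eta t^p\le d(v,x)^p+\epsilon\, d(v,y)^p$. Now (4) follows from $\gamma^p\ge((1+\xi)\beta)^p+\epsilon$.

If $T$ contains no core point, (4) bounds the total offer by $\operatorname{val}(b_H,y)\le(1+\xi)\lambda$.

Otherwise, let $x\in X_s$ be the earliest regular center whose core meets $T$. Lemma 8 gives $d(x,y)\le(1-1/\beta)t_{s-1}$. Every $v\in T$ has $z_v\le u_{s-1}(v)$. If $v\in Q_x$, then $z_v\le t_s$. For every other $v\in T$, the bid $z_v$ was formed after $x$ was opened. Using (4),
$$z_v\le d(v,x)\le d(v,y)+d(y,x)<z_v/\beta+(1-1/\beta)t_{s-1},$$
so $z_v<t_{s-1}$. In all cases $z_v\le(1+\xi)b_{s-1}(v)$. By (4), the total offer is at most
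$$(1+\xi)^p\operatorname{val}(b_{s-1},y)\le(1+\xi)^3\lambda\le(1+\eta/4)\lambda.$$

**Property 4.** Lemma 5 gives $b_H(v)\le\pi(v)<t_H$, so some center of the run is within distance $b_H(v)$ of $v$. If that center is free, it belongs to $Z$. If it is a regular center $x$, then $\bar d(v,\hat x)\le d(v,x)$. Either way, some $y\in Z$ has $\delta(v,y)\le A_v$, and hence $\ell(v,y)\le A_v$. ∎

## B Proofs from Section 5

*Proof of Lemma 16.* Two monotonicity facts are used throughout. Deleting a regular center only raises the bids seen by its successors, so it preserves Condition 1 of Definition 6. Lowering bids preserves Condition 3.

To *slide in* a candidate, add it as a free center with offset $t_H$, which is a relabeling, and lower its offset to zero. Sliding out is the reverse.

Write the current list as $(P,R)$, where $P$ is its longest common prefix with the target list, cores included. Suppose the target continues with $y$. Slide in $y$, which satisfies Condition 2 because it is legal in the target. Then process each $z\in R$ in turn.

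1. Relabel $z$ as a free center with offset zero. Its Condition 1 implies Condition 2.
2. Consider the bids of the current phase with this free copy of $z$ ignored. While some candidate $x$ has value above $\lambda_s$ under these bids, slide in $x$ and relabel it as the last regular center. Its core is the set of points that contributed positively to that value.
3. Slide out $z$.

In step 2, the bids used to choose $x$ are at most $b_x$, so Conditions 1 and 2 hold for $x$. Its value then drops to zero, so there are at most $|F|$ iterations. Step 3 preserves Condition 3 because the loop has ended. At most three centers are free at any time.

When $R$ is exhausted, the list is $(P,R')$, where $R'$ consists of the appended centers. The only free center is $y$. Relabel $y$ as a regular center immediately after $P$, with its core from the target list. Each member of $R'$ was chosen under bids that already accounted for $P$, for $y$, and for its predecessors in $R'$. So Condition 1 still holds.

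The common prefix has grown by one. After at most $|F|$ rounds it equals the target list. Any remaining centers can then be made free and slid out one at a time, since the target already satisfies Condition 3. The total number of steps is $O(|F|^3)$. ∎
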